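# A critical threshold for the regularizing effect of soft ascent-descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The soft ascent-descent (SoftAD) method of Holland and Nakatani (2023) pulls every training loss toward a threshold $\theta$, and has been observed to keep model norms small. Does every positive threshold have this effect? For linear classifiers under the logistic loss, we show that the answer changes at a constant $\theta_c\approx0.181$, which is the same in every dimension and for every symmetric isotropic log-concave input distribution. Above $\theta_c$, SoftAD obeys a dimension-free norm bound, whatever the labels are. At or below $\theta_c$, its population objective has no minimizer when the labels come from a halfspace. With $n$ Gaussian samples in fixed dimension, the empirical minimizer has norm $n^{1+o(1)}$ below $\theta_c$, norm $n^{1/5+o(1)}$ at $\theta_c$, and bounded norm above it. The bound costs accuracy: the test error rises from nearly $1/n$ to exact order $1/\sqrt n$. Flooding with mini-batches of size $b$ also has a critical threshold, which is exactly proportional to $1/b$ and is about $0.140/b$.

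## 1 Introduction

A classifier trained with the logistic loss can keep improving its objective long after its predictions have settled, simply by scaling up its weights. On separable data, empirical risk minimization (ERM) by gradient descent does this forever (Soudry et al., 2018). One family of remedies replaces the goal of zero loss with a positive target $\theta$. Flooding (Ishida et al., 2020) applies the target to the average loss of a mini-batch, and iFlood (Xie et al., 2022) applies it to each loss separately.

SoftAD is a smooth pointwise method of this kind. Holland and Nakatani (2023) hypothesized that fixing the mean loss is too weak a requirement to limit model complexity, and proposed concentrating the losses near $\theta$ instead. In their main experiments SoftAD gave smaller weight norms than the methods it was compared with. They left open both the explanation of this effect and the choice of $\theta$.

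It is tempting to expect that any $\theta>0$ stops the growth of the weights, since points with very small loss are pushed back by gradient ascent. However, SoftAD charges only a bounded penalty for overconfidence. Scaling up the weights also reduces the number of points near the decision boundary, where losses exceed $\theta$. These two effects turn out to have the same order in the norm, so neither can be neglected.

In this work we determine the thresholds at which SoftAD controls the norm of a linear classifier. The answer is given by the sign of a one-dimensional integral, which vanishes at $\theta_c\approx0.181$. For Gaussian inputs labelled by a halfspace, in fixed dimension, our results are as follows.

| | $\theta<\theta_c$ | $\theta=\theta_c$ | $\theta>\theta_c$ |
|---|---|---|---|
| Population stationary points | none | none | exactly one |
| Norm of gradient flow at time $t$ | order $t^{1/3}$ | order $t^{1/5}$ | bounded |
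| Norm of empirical minimizer | $n^{1+o(1)}$ | $n^{1/5+o(1)}$ | bounded |
| Test error of empirical minimizer | at most $n^{-1+o(1)}$ | at most $n^{-3/5+o(1)}$ | order $n^{-1/2}$ |

We also find the critical threshold of Flooding for every batch size. It is smaller than that of SoftAD, so in this model the hypothesized ordering of the two methods is reversed over a whole interval of thresholds.

Notation is set up in §2. In §3 we identify the critical threshold, and compare SoftAD with Flooding (§3.1) and ERM (§3.2). Finite-sample results are in §4, and limitations are discussed in §5. Further references and all proofs are in the appendix.

## 2 Background

Let $(X,Y)\in\mathbb R^d\times\{-1,1\}$ be a random test point, and let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent copies. A weight vector $w$ has margin $Y\langle w,X\rangle$ and error probability $\mathcal E(w):=\mathbf P\{Y\langle w,X\rangle\le0\}$. The loss at margin $m$ is $\ell(m):=\log(1+e^{-m})$.

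Throughout, $0<\theta<\log2$, so the target is below the loss of $w=0$. We write $m_\theta:=\ell^{-1}(\theta)>0$.

### 2.1 Ascent-descent objectives

SoftAD measures deviations from $\theta$ by $\rho(x):=\sqrt{1+x^2}-1$, with derivative $\phi:=\rho'$. It is convenient to subtract the cost of an infinitely large margin, so we put

$$g(m):=\rho(\ell(m)-\theta)-\rho(\theta).\tag{1}$$

Up to an additive constant, the population and empirical SoftAD objectives are

$$G(w):=\mathbf E\,g(Y\langle w,X\rangle),\qquad G_n(w):=\frac1n\sum_{i=1}^n g(Y_i\langle w,X_i\rangle).\tag{2}$$

The function $g$ is not convex. The SoftAD update with step size $\alpha>0$ is

$$w_{t+1}=w_t-\alpha\nabla G_n(w_t).\tag{3}$$

Flooding with fresh mini-batches of size $b$ is stochastic subgradient descent on

$$F_b(w):=\mathbf E\,\Big|\frac1b\sum_{j=1}^b\ell(Y_j\langle w,X_j\rangle)-\theta\Big|.\tag{4}$$

The case $b=1$ is also the population objective of iFlood.

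### 2.2 Data distributions

We call $X$ *regular* if it has a log-concave density, is symmetric about the origin, and has identity covariance. Examples are the standard Gaussian and the suitably scaled uniform distributions on a cube or ball. We speak of *halfspace labels* if $Y=\operatorname{sign}\langle u,X\rangle$ for a unit vector $u$. The *Gaussian model* has $d\ge2$, $X\sim\mathcal N(0,I_d)$, and halfspace labels.

The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $\theta$.

## 3 The critical threshold

By (1), a point with loss below $2\theta$ costs less than a point with infinite margin, and a point with loss above $2\theta$ costs more. When $\|w\|$ is large, the points that matter lie in a thin layer around the decision boundary, and their margins are almost evenly spread. The balance between the two kinds of points is therefore measured by

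$$I(\theta):=\int_0^\infty g(m)\,dm=\int_0^{\log2}\frac{\sqrt{1+(x-\theta)^2}-\sqrt{1+\theta^2}}{1-e^{-x}}\,dx.\tag{5}$$

This integral is positive at $\theta=0$ and negative at $\theta=\frac12\log2$. Moreover,

$$I'(\theta)=-\int_0^\infty\big[\phi(\ell(m)-\theta)-\phi(-\theta)\big]\,dm<0.$$

Hence $I$ has a unique zero, which we call $\theta_c$. Quadrature gives $\theta_c\approx0.181$. No proof relies on this numerical value.

**Proposition 1 (Critical threshold for SoftAD).** *Let $X$ be regular.*

*(a) Suppose $\theta>\theta_c$, and put $R_\theta:=8/|I(\theta)|$. For every conditional distribution of $Y$ given $X$,*

$$\langle w,\nabla G(w)\rangle>0\qquad\text{whenever }\|w\|\ge R_\theta.$$

*Thus $G$ has a minimizer, every stationary point has norm less than $R_\theta$, and gradient flow cannot leave the ball of radius $R_\theta$.*

*(b) Suppose $\theta\le\theta_c$. With halfspace labels, $G(w)>0=\inf G$ for all $w$. Thus $G$ has no minimizer, and every minimizing sequence diverges.*

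**Remark 2 (Label noise).** Part (b) is stable under small noise. Suppose $Y$ differs from $\operatorname{sign}\langle u,X\rangle$ with probability $\nu$, and put $A(w):=\mathbf E\,g(|\langle w,X\rangle|)$. Lemma 12 gives $A(w)\le G(w)$ and $G(ru)\le A(ru)+r\sqrt\nu$. For $\theta\le\theta_c$, the proof of (b) shows that $A$ is positive everywhere and that $A(ru)\to0$ as $r\to\infty$. Any minimizers of $G$ therefore leave every ball as $\nu\to0$. So a norm bound valid for all label distributions exists exactly when $\theta>\theta_c$.

### 3.1 Comparison with Flooding

For $\tau\ge0$, define $I_{\rm abs}(\tau):=\int_0^\infty(|\ell(m)-\tau|-\tau)\,dm$. This function is positive at zero, has derivative $-2m_\tau$ on $(0,\log 2)$, and is negative for $\tau\ge\frac12\log2$. Its unique zero is $\theta_{\rm abs}\approx0.140$.

**Proposition 3 (Critical threshold for Flooding).** *Let $X$ be regular, with halfspace labels. For every $b\ge1$, the objective $F_b$ has a minimizer if and only if*

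$$\theta>\theta_{\rm abs}/b.$$

*In that case the set of minimizers is compact.*

**Remark 4 (Mean versus concentration).** For $\theta_{\rm abs}/b<\theta\le\theta_c$, all minimizing sequences of Flooding are bounded, while all minimizing sequences of SoftAD diverge. At $b=200$ this interval is roughly $(0.0007,\,0.181]$. Asking for concentrated losses thus need not constrain the norm more than asking for a given mini-batch mean.

### 3.2 Comparison with ERM

In the Gaussian model we can describe all stationary points.

**Proposition 5 (Landscape and gradient flow).** *Assume the Gaussian model. If $\theta\le\theta_c$, then $G$ has no stationary point. If $\theta>\theta_c$, it has exactly one, of the form $r_\theta u$ with $r_\theta>0$, and $r_\theta\asymp(\theta-\theta_c)^{-1/2}$ as $\theta\downarrow\theta_c$.*

*Gradient flow from the origin has the form $r(t)u$. As $t\to\infty$,*

$$r(t)\sim\big(3\sqrt{2/\pi}\,I(\theta)\,t\big)^{1/3}\ \text{ if }\theta<\theta_c,\qquad r(t)\asymp t^{1/5}\ \text{ if }\theta=\theta_c,\qquad r(t)\to r_\theta\ \text{ if }\theta>\theta_c.$$

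**Remark 6 (A smaller norm may only reflect a slower run).** For the ordinary logistic risk, the same calculation gives the first formula with $I(\theta)$ replaced by $\int_0^\infty\ell=\pi^2/12$. Below $\theta_c$, the two flows trace exactly the same ray at different speeds. At equal times the ratio of their norms tends to $(12I(\theta)/\pi^2)^{1/3}$, which is about $1/2$ at $\theta=0.05$. A plot of norm against time would favor SoftAD, although the two flows pass through the same models.

### 3.3 More classes and non-linear scores

The constant $\theta_c$ is not tied to linear models or to two classes. Let $f$ be any score function with values in $\mathbb R^K$, and let $Y$ be the class with the highest score $f_k(X)$. Write $\Delta_1\le\Delta_2$ for the gaps from the highest score to the second and third highest, with $\Delta_2=\infty$ if $K=2$. Let $L_r$ be the cross-entropy loss of the rescaled scores $rf(X)$.

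**Proposition 7 (Rescaling arbitrary scores).** *Suppose that $\mathbf P\{\Delta_1\le t\}/t\to\beta\in(0,\infty)$ and $\mathbf P\{\Delta_2\le t\}/t\to0$ as $t\downarrow0$. Then, as $r\to\infty$,*

$$\mathbf E\,\rho(L_r-\theta)=\rho(\theta)+\frac{\beta I(\theta)+o(1)}{r}.$$

Large finite scales are therefore better than the infinite scale when $\theta>\theta_c$, and worse when $\theta<\theta_c$.

## 4 Finite-sample study

### 4.1 Overview of the setting

The empirical objective $G_n$ attains its minimum for every dataset and every threshold (Lemma 13). On a finite sample, the transition thus appears in the size of the solution.

Fix $\delta\in(0,1)$. In Propositions 8 and 9 we assume $n\ge C(d+\log(1/\delta))$ for a sufficiently large $C$. We write

$$\varepsilon_0:=\frac{d\log(en/d)+\log(1/\delta)}{n},\qquad \varepsilon:=\varepsilon_0\log\frac1{\varepsilon_0},\qquad \eta(w):=\sqrt{\frac{\varepsilon}{\max\{1,\|w\|\}}}+\varepsilon.$$

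Up to logarithmic factors, $\varepsilon$ is $d/n$. Let $\Lambda$ be the largest eigenvalue of $\frac1n\sum_iX_iX_i^\top$.

### 4.2 Main findings

**A norm bound for all labels.** Above the critical threshold, a sample size linear in $d$ is enough for the bound of Proposition 1, even if the labels are chosen after seeing the inputs.

**Proposition 8 (Above the threshold).** *Let $X$ be regular and $\theta>\theta_c$. With probability at least $1-\delta$ over $X_1,\dots,X_n$, the following hold for all $2^n$ assignments of labels.*

*(a) $G_n$ has no stationary point with $R_\theta\le\|w\|\le c/\varepsilon$.*

*(b) Every global minimizer of $G_n$ has norm less than $R_\theta$.*

*(c) If $\|w_1\|\le R_\theta$ and $\alpha\le c/(1+\Lambda)$, then the iterates (3) satisfy $\|w_t\|\le R_\theta+1$ for all $t$.*

**No small stationary points.** At or below the critical threshold, the choice of initial point cannot prevent a large norm.

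**Proposition 9 (All stationary points).** *Assume the Gaussian model. With probability at least $1-\delta$, every stationary point $w$ of $G_n$ satisfies $\mathcal E(w)\le C\eta(w)$, and also*

$$\|w\|\ge c/\varepsilon\ \text{ if }\theta<\theta_c,\qquad \|w\|\ge c/\varepsilon^{1/5}\ \text{ if }\theta=\theta_c.$$

*The same lower bounds hold for $\liminf_t\|w_t\|$ under (3), for every $w_1$ and every $\alpha\le1/\Lambda$.*

In particular, the error of every stationary point is at most $C\varepsilon$ below $\theta_c$, at most $C\varepsilon^{3/5}$ at $\theta_c$, and at most $C\varepsilon^{1/2}$ above it.

**Three growth rates.** In fixed dimension, the exponents in these norm bounds are exact.

**Proposition 10 (Growth exponents).** *Assume the Gaussian model with $d$ fixed, and let $\hat w_n$ be any measurable choice of global minimizer of $G_n$. In probability,*

$$\frac{\log\|\hat w_n\|}{\log n}\to\begin{cases}1,&\theta<\theta_c,\\ 1/5,&\theta=\theta_c,\\ 0,&\theta>\theta_c.\end{cases}$$

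*If $\theta>\theta_c$, then $\hat w_n\to r_\theta u$ in probability, and $\sqrt n\,\mathcal E(\hat w_n)$ converges in distribution to a positive multiple of a chi variable with $d-1$ degrees of freedom.*

**Remark 11 (Norm versus accuracy).** Below $\theta_c$ the error of $\hat w_n$ is $O(n^{-1}\log^2n)$ with probability tending to one. Above $\theta_c$ it has exact order $n^{-1/2}$. In this model, no fixed threshold gives the minimizer both a bounded norm and the fast rate.

## 5 Limitations and concluding remarks

For the problem studied here, the question of how to set $\theta$ has a concrete answer. A norm bound that holds regardless of the labels requires $\theta>\theta_c$, and any $\theta\in(\theta_c,\log 2)$ provides one. On noiseless Gaussian data, thresholds below $\theta_c$ are asymptotically more accurate.

Our main limitation is the restriction to linear models with more samples than parameters. If the inputs are linearly independent, every loss can be made equal to $\theta$, and the transition disappears. Proposition 7 covers non-linear scores, but only along one ray and at large scales. We also assume that the inputs have positive density at the decision boundary, and we prove a lower bound on the error only for $\theta>\theta_c$.

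Our results therefore do not explain or contradict the neural network experiments of Holland and Nakatani. We note, however, that six of the seven average SoftAD thresholds in their Table 2 are below $\theta_c$. It would be useful to know how much of the norm reduction they observed is a slowdown of the kind described in Remark 6.

## A Bibliographic notes

### A.1 Ascent-descent methods

Ishida et al. (2020) observed that the mini-batch Flooding objective bounds the full-batch one from above. Karakida et al. (2023) identified a pair of opposite Flooding steps with a finite-difference step on the squared gradient norm. Holland and Nakatani (2023) proved stationarity guarantees for SoftAD and Flooding. Holland (2024) studied when minimizing such criteria forces one to minimize the error probability. To our knowledge, the critical thresholds found here have not appeared before.

### A.2 Related results and techniques

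Phase transitions for the existence of unregularized estimators with convex losses were established by Candès and Sur (2020) and Koriyama and Bellec (2025). Those transitions occur in the ratio $d/n$, whereas ours is present at the population level.

The closest technical work is that of Kuchelmeister and van de Geer (2024). For norm-constrained logistic regression with Gaussian inputs and little noise, they obtain an error of order at most $d\log n/n$ and a norm of order at least $n/(d\log n)$. They split the logistic loss into a label-free term and a term supported on mistakes. Lemma 12 adapts that decomposition to SoftAD.

The role of probability mass near the decision boundary is familiar from soft-margin analyses (Frei et al., 2021). Kühn et al. (2026) and Lee et al. (2026) use a boundary layer to explain one-third power laws in cross-entropy training, so the exponent $1/3$ in Proposition 5 is not new. What is particular to SoftAD is that its coefficient changes sign.

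Showing that every stationary point of a non-convex surrogate is a good halfspace is an idea used by Diakonikolas et al. (2020). Our single-crossing arguments are classical (Karlin, 1968). The exponent $1/5$ comes from balancing a drift against a Gaussian fluctuation, as in Kim and Pollard (1990).

## B Technical appendix

### B.1 Elementary facts

Throughout, we write $r:=\|w\|$ and $V:=\langle w,X\rangle$, and $\mathbf P_n$ denotes the sample average.

Since $|\phi|\le1$, $0<\phi'\le1$ and $(\ell')^2+\ell''=|\ell'|$, we have

$$|g(m)|\le e^{-m},\qquad |g'(m)|,\ |g''(m)|\le\min\{1,e^{-m}\},\qquad \int_{\mathbb R}|g''|\le3.\tag{6}$$

The last bound follows from $|g''|\le\phi'(\ell-\theta)|\ell'|+\ell''$. The derivative $g'$ is negative to the left of $m_\theta$ and positive to the right. In particular, $-\rho(\theta)=g(m_\theta)\le g(m)<0$ for $m\ge m_\theta$.

If $X$ is regular and $w\ne0$, then $|V|/r$ has a non-increasing log-concave density $p$ on $[0,\infty)$ with second moment one. Any such density satisfies

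$$1/\sqrt3\le p(0)\le\sqrt2,\qquad 0\le p(0)-p(t)\le2p(0)\,t.\tag{7}$$

The first pair of bounds is due to Hensley (1980). For the second, write $p(1)=p(0)e^{-\lambda}$. Log-concavity gives $p(t)\le p(0)e^{-\lambda t}$ for $t\ge1$, so $1\le\sqrt2\,(1/3+2/\lambda^3)$. This forces $\lambda<2$. Log-concavity then gives $p(t)\ge p(0)e^{-2t}$ for $t\le1$, and the claim is trivial for $t>1$.

Define

$$D(t):=g(-t)-g(t),\qquad h(t):=t\,g'(t),\qquad q(s):=\operatorname{sign}(s)\,g'(|s|),$$

with $\operatorname{sign}(0)=0$. Let $M:=\mathbf 1\{YV<0\}+\frac12\mathbf 1\{V=0\}$ indicate a mistake.

**Lemma 12 (Separating out the labels).** *There is $\kappa>0$, depending only on $\theta$, with $\kappa\le D'(t)\le1$ for all $t\ge0$. Moreover,*

$$g(YV)=g(|V|)+MD(|V|),\qquad Yg'(YV)=q(V)-MYD'(|V|).\tag{8}$$

*Proof.* The identities are checked directly in the cases $YV>0$, $YV<0$ and $V=0$. With $\omega:=1/(1+e^{-t})\ge1/2$,

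$$D'(t)=\omega\,\phi(\ell(-t)-\theta)+(1-\omega)\,\phi(\ell(t)-\theta)\le1.$$

By convexity, $\ell(-t)+\ell(t)\ge2\log2>2\theta$. Since $\phi$ is odd and increasing, the two values of $\phi$ have a positive sum, and the first is at least the second. Hence $D'(t)>0$. Finally, $D'$ is continuous and tends to $1$ at infinity. ∎

Define the label-free functions $A(w):=\mathbf E\,g(|V|)$ and $H(w):=\mathbf E\,h(|V|)$, with sample versions $A_n$ and $H_n$. By (8),

$$A(w)\le G(w)\le A(w)+\mathbf E[M|V|],\qquad \langle w,\nabla G(w)\rangle\ge H(w)+\kappa\,\mathbf E[M|V|].\tag{9}$$

The same inequalities hold for the sample versions, whatever the labels. For regular $X$, (6) and (7) also give $|A(w)|+|H(w)|\le C/r$.

**Lemma 13 (Existence on a sample).** *For every dataset, $G_n$ attains its infimum.*

*Proof.* Let $(w_k)$ be a minimizing sequence. Its margins are bounded below, because $g$ is bounded below and $g(-\infty)=\infty$. Pass to a subsequence along which the margins with indices in some set $S$ converge, while the others tend to $+\infty$.

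The projections $w_k'$ of $w_k$ onto $\operatorname{span}\{X_i:i\in S\}$ then converge to some $w'$. For large $k$, the vector $w_k-w_k'+w'$ has exactly the limiting margins on $S$. Off $S$ its margins exceed $m_\theta$, so there $g<0=g(+\infty)$. Its objective value is therefore at most $\lim_kG_n(w_k)$. ∎

### B.2 Proofs of the population results

**Proof of Proposition 1.** For $f\in\{g,h\}$ and $w\neq0$, we have $r\,\mathbf Ef(|V|)=\int_0^\infty f(m)\,p(m/r)\,dm$. By (6) and (7),

$$\Big|\frac{r\,\mathbf Ef(|V|)}{p(0)}-\int_0^\infty f\Big|\le\frac2r\int_0^\infty m|f(m)|\,dm\le\frac4r.$$

Integration by parts gives $\int_0^\infty h=-I(\theta)$. So for $\theta>\theta_c$ and $r\ge R_\theta$,

$$H(w)\ge\frac{|I(\theta)|}{4r},\qquad A(w)\le-\frac{|I(\theta)|}{4r}.\tag{10}$$

By (9), $\langle w,\nabla G(w)\rangle>0$ for $r\ge R_\theta$. Thus $G$ increases along every ray outside the ball, and its minimum over the ball is global. This proves (a).

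For (b), note that $2\theta<\log2$. So $g$ is positive on $[0,m_{2\theta})$ and negative on $(m_{2\theta},\infty)$. For $w\ne0$,

$$rA(w)=p(m_{2\theta}/r)\,I(\theta)+\int_0^\infty g(m)\big[p(m/r)-p(m_{2\theta}/r)\big]\,dm.$$

The first term is non-negative. The integrand is non-negative because $p$ is non-increasing. It is not almost everywhere zero, because a density on $[0,\infty)$ cannot be constant. Hence $G(w)\ge A(w)>0$, and also $G(0)=g(0)>0$. With halfspace labels, $G(ru)=A(ru)\to0$ as $r\to\infty$. ∎

**Proof of Proposition 3.** Put $\tau:=b\theta$, $\gamma(x):=|x-\tau|-\tau$ and $L_j:=\ell(Y_j\langle w,X_j\rangle)$. Then $b(F_b(w)-\theta)=\mathbf E\,\gamma(\sum_jL_j)$.

The function $\gamma$ is convex and $1$-Lipschitz, with $\gamma(0)=0$. Hence for $x,x'\ge0$,

$$0\le\gamma(x+x')-\gamma(x)-\gamma(x')\le2\min\{x,x'\}\le2\sqrt{xx'}.$$

By induction, $0\le\gamma(\sum_jL_j)-\sum_j\gamma(L_j)\le2\sum_{j<k}\sqrt{L_jL_k}$. Taking expectations gives

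$$0\le F_b(w)-\theta-\mathbf E\,\gamma(L_1)\le(b-1)\big(\mathbf E\sqrt{L_1}\big)^2.$$

Along $w=ru$ with $r\to\infty$, (7) gives $\mathbf E\sqrt{L_1}=O(1/r)$ and $r\,\mathbf E\gamma(L_1)\to p(0)I_{\rm abs}(\tau)$. Therefore

$$F_b(ru)=\theta+\frac{p(0)I_{\rm abs}(\tau)+o(1)}r.$$

Suppose $\tau\le\theta_{\rm abs}$. For $t\ge0$ we have $\ell(-t)+\ell(t)>2\tau$, so $\gamma(\ell(-t))\ge\gamma(\ell(t))$. The function $\gamma\circ\ell$ changes sign once on $[0,\infty)$, from positive to negative, and its integral is non-negative. The proof of Proposition 1(b) now gives $\mathbf E\gamma(L_1)\ge\mathbf E\gamma(\ell(|V|))>0$ for all $w$. So $F_b>\theta=\inf F_b$ everywhere.

Suppose instead $\tau>\theta_{\rm abs}$. Then $\inf F_b<\theta$. Along any divergent sequence of weights whose directions converge, each $L_j$ tends almost surely to $0$ or $\infty$. Fatou's lemma therefore gives $\liminf_{\|w\|\to\infty}F_b(w)\ge\theta$. Since $F_b$ is continuous, its set of minimizers is non-empty and compact. ∎

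**Proof of Proposition 5.** *Radial direction.* Put $p_0:=\sqrt{2/\pi}$. In the Gaussian model $H(w)$ depends only on $r$, and

$$H(r)=\frac{p_0}r\,e^{-m_\theta^2/(2r^2)}J(r),\qquad J(r):=\int_0^\infty h(m)\,e^{-(m^2-m_\theta^2)/(2r^2)}\,dm.$$

For $m>0$, $h(m)$ has the sign of $m^2-m_\theta^2$. Hence $J'(r)>0$ and $J(0+)=-\infty$. Expanding the exponential gives, for $r\ge1$,

$$J(r)=-I(\theta)-\frac Q{2r^2}+O(r^{-4}),\qquad Q:=\int_0^\infty h(m)(m^2-m_\theta^2)\,dm>0,$$

locally uniformly in $\theta$.

If $\theta\le\theta_c$, it follows that $H(r)<0$ for all $r>0$. For $r\ge1$ we have

$$-H(r)\asymp r^{-1}\ \text{ if }\theta<\theta_c,\qquad -H(r)\asymp r^{-3}\ \text{ if }\theta=\theta_c.\tag{11}$$

If $\theta>\theta_c$, then $H$ has a unique positive zero $r_\theta$, and $H'(r_\theta)>0$. By continuity of $J$ in $\theta$, we have $r_\theta\to\infty$ as $\theta\downarrow\theta_c$. The expansion then gives $r_\theta^2\sim Q/(2|I(\theta)|)\asymp(\theta-\theta_c)^{-1}$.

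*Direction of $u$.* Put $Z:=\langle u,X\rangle$ and $U(w):=\langle u,\nabla G(w)\rangle=\mathbf E[|Z|g'(YV)]$.

First suppose $\langle u,w\rangle\le0$. Given $Z$, the margin $YV$ is Gaussian with non-positive mean. If it is degenerate, then $g'(YV)<0$. Otherwise its density $f$ satisfies $f(-t)\ge f(t)$ for $t\ge0$. Since $g'(-t)<0$, this gives $\int_{\mathbb R} g'f\le-\int_0^\infty D'f<0$. Thus $U(w)<0$.

For any $w\ne0$, let $\psi\in[0,\pi]$ be its angle with $u$. Write $u=(\cos\psi)\,w/r+(\sin\psi)\,z$ with a unit vector $z\perp w$. By (8),

$$|Z|\,g'(YV)=\frac{\cos\psi}r\,h(|V|)+(\sin\psi)\,q(V)\langle z,X\rangle-M|Z|D'(|V|).\tag{12}$$

The middle term has mean zero by independence. The wedge $B_w:=\{Z>\psi/10,\ V<0\}$ has probability at least $\psi/(2\pi)-\psi/(10\sqrt{2\pi})\ge\psi/10$. On this wedge, $M|Z|D'(|V|)\ge\kappa\psi/10$. Hence

$$U(w)\le\frac{\cos\psi}r\,H(r)-\frac{\kappa\psi^2}{100}.\tag{13}$$

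*Stationary points.* If $\theta\le\theta_c$, the two cases above show that $U<0$ everywhere. If $\theta>\theta_c$, a stationary point must have $\langle u,w\rangle>0$, and $H(r)\le0$ by (9). Then (13) forces $\psi=0$ and $H(r)=0$. Conversely, $\nabla G(ru)=(H(r)/r)\,u$ for $r>0$, so $r_\theta u$ is stationary.

*Gradient flow.* The flow leaves the origin in direction $u$ and solves $\dot r=-H(r)/r$. For $\theta>\theta_c$ it converges to $r_\theta$. Otherwise it diverges, with $r^2\dot r\to p_0I(\theta)$ if $\theta<\theta_c$ and $r^4\dot r\to p_0Q/2$ if $\theta=\theta_c$. Integrating gives the stated rates. ∎

**Proof of Proposition 7.** We have $0\le L_r-\ell(r\Delta_1)\le(K-2)e^{-r\Delta_2}$. The assumptions imply that $\mathbf P\{\Delta_j\le t\}/t$ is bounded on $(0,\infty)$ for $j=1,2$. By dominated convergence,

$$r\,\mathbf Ee^{-r\Delta_2}=\int_0^\infty e^{-m}\,r\,\mathbf P\{\Delta_2\le m/r\}\,dm\to0,$$

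$$r\,\mathbf Eg(r\Delta_1)=-\int_0^\infty g'(m)\,r\,\mathbf P\{\Delta_1\le m/r\}\,dm\to-\beta\int_0^\infty h=\beta I(\theta).$$

The claim follows because $\rho$ is $1$-Lipschitz. ∎

### B.3 Uniform deviations

By the assumption on $n$, we may take $\varepsilon_0$ and $\varepsilon$ smaller than any constant depending on $\theta$.

Intersections of at most three open or closed affine halfspaces form a class of VC dimension $O(d)$. The relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Thm. 5.1) and Sauer's lemma show that, with probability at least $1-\delta/2$, every set $B$ in this class satisfies

$$|\mathbf P_n(B)-\mathbf P(B)|\le C\big(\sqrt{\mathbf P(B)\varepsilon_0}+\varepsilon_0\big).\tag{14}$$

**Lemma 14 (Uniform deviations).** *If $X$ is regular, then (14) implies, for all $w$,*

$$|A_n(w)-A(w)|+|H_n(w)-H(w)|\le C\eta(w).\tag{15}$$

*In the Gaussian model, with probability at least $1-\delta$, both (14) and the following hold for all $w$ and all unit vectors $z\perp w$:*

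$$|\mathbf P_n[q(V)\langle z,X\rangle]|\le C\eta(w),\qquad |\langle u,\nabla G_n(w)-\nabla G(w)\rangle|\le C\sqrt\varepsilon.\tag{16}$$

*Proof.* For $f\in\{g,h\}$, write $f(|V|)=-\int_0^\infty f'(s)\mathbf 1\{|V|\le s\}\,ds$. Here $|f'(s)|\le(1+s)e^{-s}$ and $\mathbf P\{|V|\le s\}\le\min\{1,\sqrt2s/r\}$. Integrating (14) gives (15).

For Gaussian $X$, we claim that for all unit vectors $z$ and all intersections $B$ of at most two halfspaces,

$$\big|(\mathbf P_n-\mathbf E)[\mathbf 1_B\langle z,X\rangle]\big|\le C\big(\sqrt{\mathbf P(B)\varepsilon}+\varepsilon\big).\tag{17}$$

It suffices to treat the positive part of $\langle z,X\rangle$. Put $T:=\sqrt{2\log(1/\varepsilon_0)}$, and split

$$\langle z,X\rangle_+=\int_0^T\mathbf 1\{\langle z,X\rangle>t\}\,dt+(\langle z,X\rangle-T)_+.$$

By (14), the first part contributes at most $CT(\sqrt{\mathbf P(B)\varepsilon_0}+\varepsilon_0)$. The second part has mean at most $\varepsilon_0$. By (14) again, it is non-zero on at most $k:=\lceil Cn\varepsilon_0\rceil$ sample points.

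A $k\times d$ standard Gaussian matrix has operator norm above $\sqrt k+\sqrt d+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Thm. II.13). There are at most $(en/k)^k$ sets of $k$ sample points. By a union bound, with probability at least $1-\delta/2$ all the corresponding matrices have norm at most $CT\sqrt k$. By Cauchy–Schwarz, the sample average of the second part is then at most $CTk/n\le C\varepsilon$. This proves (17).

Finally, integrate (17) in the representations

$$q(V)=-\int_0^\infty g''(s)\big(\mathbf 1\{0<V\le s\}-\mathbf 1\{-s\le V<0\}\big)\,ds,$$

$$|Z|\,g'(YV)=-\int_{\mathbb R}g''(s)\,Z\big(\mathbf 1\{Z>0,V\le s\}-\mathbf 1\{Z<0,V\ge-s\}\big)\,ds.$$

Together with (6) and $\mathbf E[q(V)\langle z,X\rangle]=0$, this gives (16). ∎

### B.4 Proofs of the finite-sample results

**Proof of Proposition 8.** Work on the event (14), which does not involve the labels. For $1\le r\le c/\varepsilon$ we have $\eta(w)\le(\sqrt c+c)/r$. Taking $c$ small, (10) and (15) give

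$$H_n(w)\ge\frac{|I(\theta)|}{8r},\qquad A_n(w)\le-\frac{|I(\theta)|}{8r}\qquad\text{for }R_\theta\le r\le c/\varepsilon.$$

We may assume $R_\theta+1\le c/\varepsilon$. Part (a) follows from (9).

For (b), suppose a global minimizer $w$ has $r\ge R_\theta$. By (a), $r>c/\varepsilon$, so (15) gives $|A_n(w)|+|H_n(w)|\le C\varepsilon$. Stationarity and (9) then give $\mathbf P_n[M|V|]\le C\varepsilon$. Shrinking $w$ does not increase this quantity. Thus for $w':=R_\theta w/r$,

$$G_n(w')\le-\frac{|I(\theta)|}{8R_\theta}+C\varepsilon,\qquad\text{while}\qquad G_n(w)\ge A_n(w)\ge-C\varepsilon.$$

For small $\varepsilon$ this contradicts minimality.

For (c), the bound $|g'|\le1$ gives $\|\nabla G_n\|\le\sqrt\Lambda$, so every step has length at most one. If $R_\theta\le\|w_t\|\le R_\theta+1$, then

$$\|w_{t+1}\|^2\le\|w_t\|^2-\frac{\alpha|I(\theta)|}{4(R_\theta+1)}+\alpha^2\Lambda\le\|w_t\|^2.$$

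The claim follows by induction. ∎

**Proof of Proposition 9.** Work on the event of Lemma 14, and let $w$ be a stationary point of $G_n$.

*Excluded regions.* The function $U$ depends continuously on the pair $(\langle u,w\rangle,\|w-\langle u,w\rangle u\|)$, in a way that does not involve $d$. By (13), $U(w)\le C/r^2-c\psi^2$. We showed that $U<0$ on $\{\langle u,w\rangle\le0\}$, and that $U<0$ everywhere if $\theta\le\theta_c$.

By compactness, $U\le-c$ on $\{\langle u,w\rangle\le0\}$. If $\theta\le\theta_c$, the same holds on $\{r\le1\}\cup\{\psi\ge\pi/3\}$. By the second bound in (16), $w$ lies in none of these regions.

*Error bound.* By (14), $\mathbf P_n(B_w)\ge\psi/20-C\varepsilon$. Averaging (12) over the sample and using (16) gives

$$0=\langle u,\nabla G_n(w)\rangle\le\frac{\cos\psi}r\,H_n(w)+C\psi\,\eta(w)-c\psi^2.\tag{18}$$

Stationarity and (9) give $H_n(w)\le0$, and we know $\cos\psi>0$. Hence $\mathcal E(w)=\psi/\pi\le C\eta(w)$.

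*Norm bounds.* Let $\theta\le\theta_c$, so that $r>1$ and $\cos\psi>1/2$. Maximizing the last two terms of (18) over $\psi$ gives $-H_n(w)\le Cr\eta(w)^2$. If $r>1/\varepsilon$, there is nothing to prove. Otherwise $\eta(w)\le2\sqrt{\varepsilon/r}$, and (15) yields

$$-H(r)\le C\eta(w)+Cr\eta(w)^2\le C\sqrt{\varepsilon/r}.$$

By (11), $r\ge c/\varepsilon$ if $\theta<\theta_c$, and $r\ge c/\varepsilon^{1/5}$ if $\theta=\theta_c$.

*Iterates.* By (6), $G_n$ is $\Lambda$-smooth, and it is bounded below. So for $\alpha\le1/\Lambda$ we have $\nabla G_n(w_t)\to0$, and every finite limit point of the iterates is stationary. ∎

**Proof of Proposition 10.** In this proof constants may depend on $d$. Take $\delta=1/n$, so that $\varepsilon=O(n^{-1}\log^2n)$, and work on the events used above. Proposition 9 supplies the lower bounds on the norm for $\theta\le\theta_c$. Write $r:=\|\hat w_n\|$ and $Z_i:=\langle u,X_i\rangle$.

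*The case $\theta<\theta_c$.* Almost surely, the polyhedron $\{w:Y_i\langle w,X_i\rangle\ge m_\theta\text{ for all }i\}$ is non-empty and contains no line. It therefore has a vertex, at which at least $d$ margins equal $m_\theta$. Hence $nG_n(\hat w_n)\le-d\rho(\theta)$.

On the other hand, $g\ge-\rho(\theta)$ everywhere, and $g(m)\ge g(|m|)\ge-e^{-|m|}$. So for large $n$ there is a set $S$ of $d$ indices with $|\langle\hat w_n,X_i\rangle|\le2\log n$ for all $i\in S$. Otherwise we would have $nG_n(\hat w_n)\ge-(d-1)\rho(\theta)-1/n$.

With probability tending to one, $\max_i\|X_i\|\le\log n$. Proposition 9 gives $1/r\le C\varepsilon$ and $\|u-\hat w_n/r\|\le C\varepsilon$. Let $X_S$ be the matrix with rows $X_i$, $i\in S$. Its smallest singular value is at most $2\sqrt d\,(\log n)/r$. Therefore

$$|Z_i|\le\tau:=n^{-1}\log^4n\ \ \text{for all }i\in S,\qquad |\det X_S|\le C(\log n)^d/r.\tag{19}$$

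We now bound such determinants from below. Fix $S=\{1,\dots,d\}$, and use an orthonormal basis whose first vector is $u$. Then $\det X_S$ is an affine function of $Z_1$. Its slope $N$ is the determinant of a $(d-1)\times(d-1)$ standard Gaussian matrix, independent of $Z_1,\dots,Z_d$.

Given all entries except $Z_1$, the probability that $|Z_1|\le\tau$ and $|\det X_S|\le t$ is at most $\min\{\tau,t/|N|\}\le\sqrt{\tau t/|N|}$. By Gram–Schmidt, $|N|$ is a product of independent chi variables, so $\mathbf E|N|^{-1/2}<\infty$. By a union bound, the probability that some $d$-set $S$ has $\max_{i\in S}|Z_i|\le\tau$ and $|\det X_S|\le t$ is at most

$$Cn^d\tau^{d-1}\sqrt{\tau t}=C(n\tau)^d\sqrt{t/\tau}.$$

For $t=n^{-1-\zeta}$ with any fixed $\zeta>0$, this tends to zero. By (19), $r\le Cn^{1+\zeta}(\log n)^d$ with probability tending to one.

*The case $\theta=\theta_c$.* For $s\ge1$, put

$$\xi_n(s):=n^{3/5}G_n(sn^{1/5}u)=n^{-2/5}\sum_{i=1}^ng(sn^{1/5}|Z_i|).$$

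By (11), $0<A(au)=-\int_a^\infty H(x)\,dx/x\le Ca^{-3}$ for $a\ge1$. Hence $0\le\mathbf E\xi_n(s)\le Cs^{-3}$. The summands are bounded by $n^{-2/5}$, and a change of variables gives

$$\operatorname{Cov}(\xi_n(s),\xi_n(s'))\to p_0\int_0^\infty g(st)\,g(s't)\,dt.$$

By (6), this limit is at most $p_0/(s+s')$ in absolute value.

Take $s_j:=\lambda^j$ for $j=1,\dots,k$, where $\lambda>1$, and consider the vector $(\sqrt{s_j}\,\xi_n(s_j))_{j\le k}$. Its means are $O(\lambda^{-5/2})$. By the Lindeberg theorem, after centering it converges to a Gaussian vector. The limit has variances $\sigma^2:=p_0\int_0^\infty g^2>0$ and off-diagonal covariances $O(\lambda^{-1/2})$.

Given $\zeta>0$, choose first $k$ and then $\lambda$ large. For all large $n$, some coordinate of the vector is then below $-\sigma$ with probability at least $1-\zeta$. On that event, $G_n(\hat w_n)\le-c_\zeta n^{-3/5}$.

By (9), (15) and $A>0$, we also have $G_n(\hat w_n)\ge-C\eta(\hat w_n)$. Since $\varepsilon=o(n^{-3/5})$, it follows that $r\le C_\zeta\,\varepsilon\,n^{6/5}=O(n^{1/5}\log^2n)$. As $\zeta$ is arbitrary, this proves the upper bound.

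*The case $\theta>\theta_c$.* By Proposition 8, $r<R_\theta$ with probability tending to one. On that ball, $G_n\to G$ uniformly by the uniform law of large numbers. By Propositions 1 and 5, $w^*:=r_\theta u$ is the unique minimizer of $G$. Hence $\hat w_n\to w^*$ in probability.

The Hessian $\nabla^2G(w^*)=\mathbf E[g''(r_\theta|Z|)XX^\top]$ has eigenvalue $H'(r_\theta)/r_\theta>0$ in direction $u$. On $u^\perp$, integration by parts shows that its eigenvalue is

$$\mathbf E\,g''(r_\theta|Z|)=-\frac{p_0\,g'(0)}{r_\theta}+\frac{H(r_\theta)}{r_\theta^2}=-\frac{p_0\,g'(0)}{r_\theta}>0.$$

Since $g''$ is bounded and continuous, the average of $\nabla^2G_n$ over the segment from $w^*$ to $\hat w_n$ converges in probability to this Hessian. The equation $\nabla G_n(\hat w_n)=0$ therefore gives

$$\sqrt n\,(\hat w_n-w^*)=-\nabla^2G(w^*)^{-1}\sqrt n\,\nabla G_n(w^*)+o_P(1).$$

By the central limit theorem, the component of $\sqrt n\,\nabla G_n(w^*)$ in $u^\perp$ converges to a centered Gaussian with covariance $\mathbf E[g'(r_\theta|Z|)^2]\,I_{d-1}$, which is non-zero. The last claim follows from $\mathcal E(w)=\psi/\pi$ and $\tan\psi=\|w-\langle u,w\rangle u\|/\langle u,w\rangle$. ∎
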